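\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\W}{\mathcal W}
\newcommand{\Lu}{L^{\uparrow}}
\newcommand{\Ld}{L^{\downarrow}}
\DeclareMathOperator{\im}{im}

\title{Spectral Gap and Nearly Linear Solvers for Hodge Laplacians\\ of Sparse Random Complexes away from the Homological Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast solvers for Hodge Laplacians of sparse simplicial complexes typically rely on collapsibility or on geometry. We show that random complexes need neither. Consider the Linial--Meshulam complex $Y_d(n,p)$ of fixed dimension $d\ge2$, where $np=O(\ln n)$ stays a fixed distance away from the threshold $c_*$ for top-dimensional homology. We prove that, with high probability, all positive eigenvalues of the unweighted up-Laplacian are $\Omega(\ln^{-5}n)$ and $O(\ln n)$, so its least square problems can be solved in nearly linear time. Earlier gap estimates for this model need $np$ of order at least $\ln n$; ours covers every constant density except $c_*$. The exception is real: as the random complex process passes $c_*$, the gap falls below $n^{-d}\ln n$. Below $c_*$ the solver allows arbitrary positive weights on the $d$-simplices, at a cost logarithmic in their range. For constant $np>c_*$ and independent positive weights with any fixed distribution, we construct a Cholesky-like preconditioner with $O(1)$ nonzeros per column and condition number $O(\ln^3n)$.
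\end{abstract}

\section{Introduction}

Simplicial complexes extend graphs by recording interactions among more than two nodes, and their Hodge Laplacians $L_k$ take over the role of the graph Laplacian in the study of topology, diffusion and signals \cite{Lim}. Most computations with these operators come down to least square problems, whose cost under an iterative method depends on the smallest positive eigenvalue. For graphs, approximate Gaussian elimination removes this dependence \cite{KS}. For $2$-complexes, the worst case is as hard as solving general sparse linear systems \cite{DKPZ}, and provably fast methods use collapsing sequences or the geometry of a mesh in $\mathbb R^3$ \cite{Cohen,Black,DZ}.

Savostianov, Tudisco and Guglielmi \cite{STG} consider sparse complexes, with $O(m_1\ln m_1)$ triangles on $m_1$ edges. They note that the up-Laplacian of a weakly collapsible complex factors without fill, and they use a heavy collapsible subcomplex as a preconditioner. On randomly enriched triangulations they observe that balanced random weights give well-conditioned matrices, whereas unbalanced weights call for preconditioning. This raises three questions. Is a typical sparse complex well conditioned? Does it become hard when it stops being collapsible? Can a sparse triangular factor provably undo the effect of unbalanced weights?

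We answer these questions for the standard model $Y_d(n,p)$ \cite{LM,MW}, in which each $d$-simplex on $n$ vertices is present with probability $p=c/n$. The model has two thresholds. Collapsibility is lost at a constant $\gamma_d$ \cite{ALLM,ALc}, and large $d$-cycles appear at a larger constant $c_*$ \cite{ALh,LP}. For $d=2$ the values are about $2.455$ and $2.754$, and for large $d$ they are asymptotic to $\ln d$ and $d$. We show that only the second threshold matters. For fixed $d\ge2$ and for $c=O(\ln n)$ bounded away from $c_*$, the following statements hold with high probability.
\begin{enumerate}
\item The positive eigenvalues of the unweighted up-Laplacian are $\Omega(\ln^{-5}n)$ and $O(\ln n)$ (Theorem~\ref{thm:gap}).
\item Least square problems with the unweighted Hodge Laplacian are solved in nearly linear time. Below $c_*$ the same holds for the up-Laplacian with arbitrary positive weights on the $d$-simplices, up to a factor logarithmic in their range (Theorem~\ref{thm:solve}).
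\item Above $c_*$, for independent identically distributed weights, a triangular factor with $O(1)$ nonzeros per column gives condition number $O((b/a)\ln^3n)$. Here $[a,b]$ is any interval that a weight misses with probability at most a small multiple of $c^{-d-1}$ (Theorem~\ref{thm:precond}). If $c$ and the distribution are fixed, $b/a$ is a constant, however heavy the tails.
\end{enumerate}
For constant $c$ a power of $\ln n$ must be lost in the gap, and the random complex process passes through a polynomially small gap at $c_*$ (Proposition~\ref{prop:sharp}). We do not expect the exponent $5$ to be optimal, and our constants are not explicit.

Spectral gaps of $Y_d(n,p)$ were obtained through links by Gundert and Wagner \cite{GW} and by Hoffman, Kahle and Paquette \cite{HKP}, and through traces in \cite{KR,LR}. These results need $np$ of order at least $\ln n$. At bounded degree, gaps are known for regular models, such as unions of many random Steiner systems \cite{LLR} and biregular bipartite graphs \cite{BDH}. For constant $c$, however, links in $Y_d(n,c/n)$ are disconnected and the kernel has dimension of order $n^d$. The closest earlier work is that of Linial and Peled \cite{LP}, who locate $c_*$ by computing the atom at zero of the limiting spectral measure. Such a limit is blind to any $o(n^d)$ eigenvalues, so it does not bound the smallest one.

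Our proof changes the density slightly and regards the change as random sampling of rows. A computation on the limiting tree shows that the relevant rows have small leverage, and the matrix Chernoff bound turns this local information into an inequality for all vectors. The coordinates where the tree computation fails form components of logarithmic size, which are treated directly. Several ingredients are borrowed. The finiteness argument in Lemma~\ref{lem:finite} adapts the analysis of recursive distributional equations in \cite{BLS,LP}, and a small change of density is used in \cite{LP} to eliminate exact cycles. The link between leverage and sampling comes from \cite{SS,CLM}, and our bound on components follows the tree-graph method of \cite{AN}.

Section~\ref{sec:model} introduces the model and the threshold. Section~\ref{sec:linear} contains the linear algebra, Section~\ref{sec:tree} the computation on the tree, and Section~\ref{sec:local} its transfer to the finite complex. The spectral gap is proved in Section~\ref{sec:gap}. The solvers and the preconditioner are given in Section~\ref{sec:solvers}.

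\section{Random simplicial complexes and their Laplacians}\label{sec:model}

Fix $d\ge2$. We call the subsets of $\{1,\dots,n\}$ with $d-1$, $d$ and $d+1$ elements \emph{ridges}, \emph{faces} and \emph{cells}. For $d=2$ they are vertices, edges and triangles. The complex $Y\sim Y_d(n,c/n)$ contains all simplices of dimension below $d$, and contains each cell independently with probability $c/n$. We identify $Y$ with its set of cells.

\begin{definition}[Boundary matrices and Laplacians]
The boundary of a cell $\sigma$ is the vector $b_\sigma$ with the usual alternating signs on its $d+1$ faces and zeros elsewhere. Let $B=B(Y)$ have columns $b_\sigma$, $\sigma\in Y$, and let $B_{d-1}$ be the boundary matrix from faces to ridges. The up-, down- and Hodge Laplacians on faces are
\[
\Lu=BB^\top,\qquad \Ld=B_{d-1}^\top B_{d-1},\qquad L_{d-1}=\Lu+\Ld .
\]
For positive weights $w$ on $Y$, put $\Lu_w=\sum_{\sigma\in Y}w(\sigma)b_\sigma b_\sigma^\top$.
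\end{definition}

Vectors in $\im B_{d-1}^\top$ are called \emph{exact}; they are orthogonal to every $b_\sigma$. We use the standard identity for the complete complex,
\begin{equation}\label{eq:complete}
\sum_{\text{all cells }\sigma}b_\sigma b_\sigma^\top+\Ld=nI .
\end{equation}
It shows that $\Ld/n$ is the orthogonal projection onto the exact vectors. Hence the positive spectrum of $L_{d-1}$ consists of $n$ and the positive spectrum of $\Lu$. We write $\lambda_+$ for the smallest positive eigenvalue of a matrix, and $\kappa_+$ for the ratio of the largest eigenvalue to $\lambda_+$.

Throughout, $\varepsilon\in(0,1)$ and $\Lambda>0$ are fixed and $c\le\Lambda\ln n$. Constants, including those in $O(\cdot)$, may depend on $d,\varepsilon,\Lambda$, and $n$ is large. \emph{With high probability} (w.h.p.) means with probability tending to $1$ as $n\to\infty$. By the Chernoff bound, the largest number $\Delta$ of cells of $Y$ through a face is $O(\ln n)$ w.h.p., and then
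\begin{equation}\label{eq:norm}
\|B\|^2\le(d+1)\Delta=O(\ln n).
\end{equation}

The threshold is described by the functions
\[
\phi(t)=(d+1)(1-t)+(1+dt)\ln t,\qquad \psi(t)=\frac{-\ln t}{(1-t)^d},
\]
and by the equation
\begin{equation}\label{eq:fixed}
q=\exp\bigl(-c(1-q)^d\bigr),\qquad q\in(0,1],
\end{equation}
whose solutions are $q=1$ and the roots of $\psi(q)=c$.

\begin{lemma}[The homological threshold]\label{lem:threshold}
The function $\phi$ has a unique zero $t_*$ in $(0,1)$. Put $c_*=\psi(t_*)$. Then $c_*>2$, and:
\begin{enumerate}
\item[(i)] if $c<c_*$, then $q=1$ is the only solution of \eqref{eq:fixed} with $\phi(q)\le0$;
\item[(ii)] if $c>c_*$, then the smallest solution $t$ of \eqref{eq:fixed} is the only one at which $\phi$ is negative, and it satisfies $t<1/(2d^2)$ and $dct<1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\phi(1)=\phi'(1)=0$ and $\phi''(t)=(dt-1)/t^2$. So $\phi$ is positive on $[1/d,1)$ and concave on $(0,1/d]$, and it tends to $-\infty$ at $0$. It therefore has one zero $t_*$, is negative to its left and positive to its right, and $\phi'>0$ on $(0,t_*]$. Since $\psi'=-\phi'/(1-t)^{d+1}$, the function $\psi$ decreases from $\infty$ to $c_*$ on $(0,t_*]$. This gives (i) and the first part of (ii).

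Next, $\phi(1/(2d^2))\ge d+\frac58-\frac54\ln(2d^2)$. The right side is positive for $d=2,3$ and increasing for $d\ge3$. Thus $t_*<1/(2d^2)$ and $c_*>\ln8>2$. Finally, for $t<1/(2d^2)$,
\[
dct=\frac{-dt\ln t}{(1-t)^d}\le\frac{\ln(2d^2)}{2d-1}<1. \qedhere
\]
\end{proof}

We quote two results, which are needed only for Proposition~\ref{prop:sharp}(ii) and Theorem~\ref{thm:solve}(ii). A \emph{sphere} is the set of $d+2$ cells bounding a $(d+1)$-simplex. A \emph{core} is a nonempty set of cells such that no face lies in exactly one of them. For constant $c$, a first moment count shows that w.h.p.\ $Y$ has at most $\ln n$ spheres, no two sharing a cell.

\begin{theorem}[\cite{ALh,LP} and {\cite[Thm.~4.1]{ALLM}}]\label{thm:known}
Fix $c>0$. If $c<c_*$, then w.h.p.\ $\ker B$ is spanned by the cycles of the spheres in $Y$. If $c>c_*$, then w.h.p.\ $\dim\ker B=\Omega(n^d)$. For every $c$, w.h.p.\ every core in $Y$ that contains no sphere has $\Omega(n^d)$ cells.
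\end{theorem}

\section{From single coordinates to the spectrum}\label{sec:linear}

Let $A$ have entries in $\{0,\pm1\}$. We call its rows \emph{equations} and its columns \emph{unknowns}. The \emph{graph} of $A$ joins each equation to the unknowns that it involves. Below $c_*$ we will take $A=B$, and above $c_*$ we will take $A=B^\top$. For a set $D$ of unknowns, $A_D$ is the submatrix with these columns, and $x_D$ is the restriction of $x$ to $D$, extended by zero when convenient.

\begin{definition}[Scores]
Let $\eta=\ln^{-6}n$, and let $K$ be a constant to be chosen later. The \emph{score} of the unknown $i$ is
\[
\bigl[(KA^\top A+\eta I)^{-1}\bigr]_{ii}=\max_{x\ne0}\frac{x_i^2}{K\|Ax\|^2+\eta\|x\|^2}.
\]
A set $G$ of unknowns is \emph{admissible} if it contains all unknowns of score at most $1$ and none of score above $2$.
\end{definition}

A collapse determines an unknown exactly from one equation. The following weaker certificate averages over many equations and leaves a small remainder.

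\begin{definition}[Flows]
Consider a rooted tree in which unknowns and equations alternate. The root is an unknown of level $0$, and the grandchildren of an unknown of level $\ell$ have level $\ell+1$. Cut the tree at the unknowns of level $r$. A \emph{flow of depth $r$} assigns numbers $g_u\ge0$ to unknowns and $y_e\ge0$ to equations so that
\[
g_{\rm root}=1,\qquad g_u=\sum_{e\text{ child of }u}y_e\ \text{ if $u$ has level below $r$},\qquad g_u=y_e\ \text{ if $u$ is a child of $e$}.
\]
Its \emph{energy} is $\sum_ey_e^2$ and its \emph{leak} is $\sum_{u\text{ of level }r}g_u^2$. It is \emph{good} if its energy is at most $K/2$ and its leak is at most $\eta/2$.
\end{definition}

\begin{lemma}[Flows bound scores]\label{lem:flow}
Suppose that a subtree of the graph of $A$ carries a good flow, and that each equation of the subtree involves only its parent and its children. Then the root has score at most $1$.
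\end{lemma}
\begin{proof}
An equation $e$ with parent $u$ gives $|x_u|\le|(Ax)_e|+\sum_{v\text{ child of }e}|x_v|$. Multiply by $y_e$ and sum over $e$. The intermediate levels cancel, leaving
\[
|x_{\rm root}|\le\sum_ey_e|(Ax)_e|+\sum_{u\text{ of level }r}g_u|x_u|.
\]
By the Cauchy--Schwarz inequality, $x_{\rm root}^2\le K\|Ax\|^2+\eta\|x\|^2$.
\end{proof}

The next lemma passes from bounds on individual linear forms to a bound on a quadratic form. It uses the matrix Chernoff inequality \cite{Tropp}: if independent positive semidefinite $N\times N$ matrices have norm at most $\alpha$ and their expectations sum to $I$, then their sum is $\succeq I/2$ except with probability at most $Ne^{-1/(8\alpha)}$.

\begin{lemma}[Sampling]\label{lem:sample}
Let $A$ have $N\le n^{d+1}$ columns, let $v_i\in\mathbb R^N$ be finitely many vectors, and put $Q(x)=\pi\sum_i(v_i^\top x)^2$ with $0<\pi\le1$. Suppose that, uniformly in $i$ and $x$,
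\[
(v_i^\top x)^2=O\bigl(\|Ax\|^2+Q(x)\ln^{-2}n\bigr).
\]
Select the indices independently, each with probability at least $\pi$. With probability at least $1-1/n$,
\[
Q(x)\le2\sum_{i\text{ selected}}(v_i^\top x)^2+O(\ln n)\,\|Ax\|^2\qquad\text{for all }x.
\]
\end{lemma}
\begin{proof}
By monotonicity we may assume that all probabilities equal $\pi$. Let $\alpha=1/(8(d+2)\ln n)$ and $M=\pi\sum_iv_iv_i^\top+H$, where $H$ is a large constant multiple of $(\ln n)A^\top A$. The hypothesis gives $v_iv_i^\top\preceq\alpha M$. Split $H$ into $\lceil1/\alpha\rceil$ equal deterministic summands, each of which is $\preceq\alpha M$. Conjugating by $M^{-1/2}$ on $\im M$ and applying the matrix Chernoff inequality gives $\sum_{\rm selected}v_iv_i^\top+H\succeq M/2$, which is the claim.
\end{proof}

Unknowns with large scores are handled separately. Recall that the cycle rank of a graph is the dimension of its cycle space. We say that $D$ is \emph{shattered} in $A$ if every connected component of the graph of $A_D$ has $O(\ln n)$ unknowns and cycle rank $O(1)$. Subsets of shattered sets are shattered.

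\begin{lemma}[Shattered sets]\label{lem:repair}
Let $\|A\|^2=O(\ln n)$, let $D$ be shattered, and let $F$ be its complement. For every $x$ there is $z\in\ker A$, supported on $D$, such that
\[
\|x-z\|^2=O(\ln^3n)\,\bigl(\|Ax\|^2+\|x_F\|^2\bigr).
\]
\end{lemma}
\begin{proof}
A graph of cycle rank at most $k$ has at most $2^k$ perfect matchings, because their symmetric differences with a fixed one are distinct elements of the cycle space over $\mathbb F_2$. So the block of $A_D$ belonging to one component has all minors $O(1)$. If this block has rank $r\ge1$, choose a nonsingular $r\times r$ submatrix. Its determinant is a nonzero integer, so its inverse has entries $O(1)$ and norm $O(r)$. By interlacing, the $r$-th singular value of the block is $\Omega(1/r)$. Hence all positive singular values of $A_D$ are $\Omega(1/\ln n)$.

Let $z$ be the projection of $x_D$ onto $\ker A_D$. Then $\|x_D-z\|=O(\ln n)\|Ax_D\|$, and $\|Ax_D\|\le\|Ax\|+\|A\|\|x_F\|$.
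\end{proof}

\section{Flows on the Poisson tree}\label{sec:tree}

In this section $c\ne c_*$ is a positive constant. The \emph{Poisson tree} is rooted at a face. Each face independently has a $\mathrm{Poisson}(c)$ number of child cells, and each cell has $d$ child faces. We extract from it a Galton--Watson tree in which an unknown has $\xi\ge1$ child equations and an equation has $\zeta$ child unknowns.

If $c<c_*$, the unknowns are the cells, and we take the tree below a cell. Thus $\xi=d$ and $\zeta\sim\mathrm{Poisson}(c)$.

If $c>c_*$, the unknowns are the faces. Call every face $0$-alive, and call a face $(r+1)$-alive if it has a child cell whose children are all $r$-alive. A face is \emph{alive} if it is $r$-alive for all $r$. The probabilities of not being $r$-alive are the iterates of \eqref{eq:fixed} starting from $0$, so the root is alive with probability $1-t$. Condition on this event, and descend only through cells whose children are all alive. By Poisson thinning we obtain a Galton--Watson tree with $\zeta=d$, in which $\xi$ is $\mathrm{Poisson}(\mu)$ conditioned to be positive, where $\mu=c(1-t)^d=-\ln t$.

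In both cases
\begin{equation}\label{eq:stable}
\P(\xi=1)\,\E\zeta<1.
\end{equation}
Indeed, the left side is $0$ in the first case and $dct(1-t)^{d-1}$ in the second.

Let $Z^{(r)}$ be the least energy of a flow of depth $r$ on this tree, and let $Z=\sup_rZ^{(r)}$.

\begin{lemma}[Finite energy]\label{lem:finite}
We have $\E Z<\infty$.
\end{lemma}
\begin{proof}
For $h\ge0$ consider the recursion along the tree
\begin{equation}\label{eq:rde}
Z=\Bigl(h+\sum_{i=1}^{\xi}\frac1{S_i}\Bigr)^{-1},\qquad S=1+\sum_{j=1}^{\zeta}Z_j,
\end{equation}
with values $Z$ at unknowns and $S$ at equations. Start from $0$ at level $r$. For $h=0$ the value at the root is $Z^{(r)}$, since the minimum of $\sum y_i^2S_i$ subject to $\sum y_i=1$ is $(\sum1/S_i)^{-1}$. The value at the root increases with $r$, and it is continuous and decreasing in $h$. So its limits $Z_h$ as $r\to\infty$ satisfy \eqref{eq:rde}, $Z_h\le1/h$, and $Z_h\uparrow Z$ as $h\downarrow0$. The variable $Z\in(0,\infty]$ satisfies \eqref{eq:rde} with $h=0$, where $1/\infty=0$ and $1/0=\infty$.

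\emph{Step 1: a counting inequality.} Introduce full degrees $\xi^\circ,\zeta^\circ$. Below $c_*$, let $\xi^\circ=d+1$ and $\zeta^\circ\sim\mathrm{Poisson}(c)$. Above $c_*$, let $\zeta^\circ=d+1$ and $\xi^\circ=N\mathbf 1_{N\ge2}$ with $N\sim\mathrm{Poisson}(\mu)$. In both cases $\P(\xi=k)=(k+1)\P(\xi^\circ=k+1)/\E\xi^\circ$, and likewise for $\zeta$.

In the next formulas all variables are independent, and copies of $Z$ and $S$ have the laws belonging to the parameter $h$. Put $T=1+\sum_{j\le\zeta^\circ}Z_j$. For $h>0$, singling out one summand gives
\[
\frac{\E[1-1/T]}{\E\zeta^\circ}=\E\frac{Z}{Z+S}
=\frac1{\E\xi^\circ}\,\E\sum_{i\le\xi^\circ}\frac{1/S_i}{h+\sum_{j\le\xi^\circ}1/S_j}\le\frac{\P(\xi^\circ\ge1)}{\E\xi^\circ}.
\]
By monotone convergence, the inequality between the outer terms also holds for $h=0$. Now let $h=0$ and $J=\E[Z/(Z+S);\,Z,S<\infty]$. Singling out one summand again gives
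\begin{align*}
\E[1-1/T]&=\P(T=\infty)+J\,\E\zeta^\circ,\\
\P(S_i<\infty\text{ for some }i\le\xi^\circ)&=\bigl(J+\P(S<\infty)\P(Z=\infty)\bigr)\E\xi^\circ .
\end{align*}
Eliminating $J$, we get
\begin{equation}\label{eq:index}
\frac{\P(T=\infty)}{\E\zeta^\circ}-\P(S<\infty)\P(Z=\infty)\le\frac{\P(\xi^\circ\ge1,\ S_i=\infty\text{ for all }i\le\xi^\circ)}{\E\xi^\circ}.
\end{equation}

\emph{Step 2: $Z$ is finite almost surely.} Below $c_*$, let $q=\P(S<\infty)$. Then $\P(Z=\infty)=(1-q)^d$, so $q$ solves \eqref{eq:fixed}, and \eqref{eq:index} reads
\[
\frac{1-q}c-q(1-q)^d\le\frac{(1-q)^{d+1}}{d+1}.
\]
Since $c(1-q)^d=-\ln q$, this says $\phi(q)\le0$. By Lemma~\ref{lem:threshold}, $q=1$.

Above $c_*$, let $s=\P(Z<\infty)$, $\nu=\mu s^d$ and $q=e^{-\nu}$. The recursion gives
\[
1-s=\E(1-s^d)^\xi=\frac{q-t}{1-t}.
\]
Hence $s=(1-q)/(1-t)$ and $\nu=c(1-q)^d$, so $q$ solves \eqref{eq:fixed}. Multiplying \eqref{eq:index} by $\E\xi^\circ=\mu(1-t)$ gives
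\[
\frac{\mu(1-t)-\nu(1-q)}{d+1}-\nu(q-t)\le q-t-t(\mu-\nu).
\]
This rearranges to $\phi(q)\le\phi(t)$. By Lemma~\ref{lem:threshold}, $q=t$, and so $s=1$.

\emph{Step 3: the mean is finite.} Let $h>0$ and $m=\E\zeta$. In \eqref{eq:rde} we have $Z_h\le S_1$ if $\xi=1$, and $Z_h\le\sqrt{S_1S_2}$ otherwise. Therefore
\[
\E Z_h\le\P(\xi=1)(1+m\E Z_h)+\bigl(1+m\E\sqrt{Z_h}\bigr)^2 .
\]
For any $a>0$ we have $\E\sqrt{Z_h}\le\sqrt a+\sqrt{\P(Z>a)\E Z_h}$, and thus
\[
\E Z_h\le1+2(1+m\sqrt a)^2+\bigl(m\P(\xi=1)+2m^2\P(Z>a)\bigr)\E Z_h.
\]
By \eqref{eq:stable} and Step 2, the last coefficient is below $1$ for large $a$. Since $\E Z_h$ is finite, it is bounded independently of $h$. Let $h\downarrow0$.
\end{proof}

\begin{proposition}[Good flows of small depth]\label{prop:tree}
For every $\delta>0$ there are a constant $K$ and a depth $R=O(\ln\ln n)$, with constants depending on $d,c,\delta$, such that the following hold.
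\begin{enumerate}
\item[(i)] Let $c<c_*$. Attach one extra cell above the root of the Poisson tree, and regard cells as unknowns. With probability at least $1-\delta$ there is a good flow of depth $R$ from the extra cell.
\item[(ii)] Let $c>c_*$, and regard faces as unknowns. With probability at least $1-t-\delta$ there is a good flow of depth $R$ from the root.
\end{enumerate}
Both events depend only on the first $R$ generations of cells.
\end{proposition}
\begin{proof}
Work first on the Galton--Watson tree above. Either every unknown has $d$ children or every equation has $d$ children. In both cases a flow of depth $r$ satisfies $\sum g_u^2\le d\sum y_e^2$, where $u$ runs over levels $1,\dots,r-1$. If $X_\ell$ is the least leak of a flow of depth $\ell$, it follows that $\sum_{\ell\ge1}\E X_\ell\le d\,\E Z<\infty$. Choose $\ell$ with $\E X_\ell\le1/2$, and a flow attaining $X_\ell$ that depends only on the tree down to level $\ell$. All its values are at most $1$, so its energy has a finite mean $K_0$.

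Continue this flow below each unknown $u$ of level $\ell$ by the same rule, scaled by $g_u$, and repeat. The subtrees are independent copies of the whole tree. After $j$ rounds the mean leak is at most $2^{-j}$ and the mean energy is at most $2K_0$.

In (ii), use this flow when the root is alive and extend it by zero. In (i), send value $1$ through the root face and use this flow from each of its child cells. The two means are then at most $c2^{-j}$ and $1+2cK_0$. Markov's inequality gives the result with $j=O(\ln(1/\eta))$.
\end{proof}

\section{Small subcomplexes of a random complex}\label{sec:local}

The \emph{incidence graph} of a set $\W$ of cells joins each cell to its faces. We call $\W$ \emph{connected} if this graph is connected. Such a set can be ordered so that each cell after the first shares a face with an earlier one, and therefore adds at most one vertex. The number of cells that add no vertex is $|\W|+d-|V(\W)|$, where $V(\W)$ is the vertex set. We call this number the \emph{excess} of $\W$. A face is \emph{private} if it lies in exactly one cell of $\W$.

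\begin{lemma}[Connected sets]\label{lem:count}
There are at most $n^{d+s-k}(8d+8)^s(s+d)^k$ connected sets of $s$ cells with excess $k$. For each of them, the incidence graph has cycle rank at most $dk$, and at least $s/3-2k$ cells have a private face.
\end{lemma}
\begin{proof}
Encode the set by its first cell, a plane spanning tree on its cells (at most $4^s$ choices), the face of its parent to which each later cell is attached (at most $(d+1)^s$), the cells that add no vertex in breadth-first order (at most $2^s$), and the remaining vertex of each later cell (at most $n^{s-1-k}(s+d)^k$). This gives the count.

A cell that adds a vertex adds $d$ faces and no cycle. Any other cell raises the cycle rank by at most $d$. There are more than $d(s-k)$ faces and exactly $(d+1)s$ incidences, so at least $(d-1)s-2dk$ faces are private. Divide by $d+1$.
\end{proof}

We need to inspect many neighborhoods at once. Let $X\sim Y_d(n,c_0/n)$ with $c_0>0$ constant. Fix a set $V_0$ of at most $n^{1/10}$ vertices, distinct faces $e_1,\dots,e_m\subseteq V_0$ with $m\le n^{1/20}$, and a set $\W$ of cells inside $V_0$. Condition on which cells of $\W$ are present.

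Initially the vertices of $V_0$ are \emph{seen}. For $i=1,\dots,m$, grow a tree from $e_i$ breadth first for $R$ generations of cells. To \emph{examine} a face $e$, test the cells $e\cup\{v\}$ with $v$ unseen, one at a time. If such a cell is present, it becomes a child of $e$, its other $d$ faces become its children, and $v$ becomes seen. Abandon the tree if it reaches $n^{1/20}$ cells; otherwise call it \emph{completed}. A \emph{stray} is a cell of $X\setminus\W$ that belongs to none of the trees but contains an examined face of a completed tree.

\begin{lemma}[Exploration]\label{lem:explore}
Let $\mathcal P$ be a property of the first $R$ generations. Let $\pi$ be the probability that the Poisson tree with parameter $c_0$ has $\mathcal P$ and has fewer than $n^{1/20}$ cells in these generations.
\begin{enumerate}
\item[(i)] Given the earlier explorations, the $i$-th tree is completed and has $\mathcal P$ with probability at least $\pi-n^{-1/2}$.
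\item[(ii)] The trees are disjoint subtrees of the incidence graph. Apart from its parent and children, an examined face of a completed tree lies only in strays and, if it is a root, in cells of $\W$.
\item[(iii)] The probability of at least $\ell$ strays is at most $n^{-\ell/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The roots lie inside $V_0$. Every other face of the forest has a vertex outside $V_0$, and its most recently seen vertex identifies its parent cell. So no face occurs twice. Every face of a discovered cell is its parent or one of its children. This proves (ii).

At most $O(n^{1/10})$ vertices are ever seen. When $e$ is examined, no cell $e\cup\{v\}$ with $v$ unseen has been tested, since its other faces contain $v$. The number of children of $e$ is thus binomial, with $n-O(n^{1/10})$ trials of probability $c_0/n$. Its total variation distance from $\mathrm{Poisson}(c_0)$ is $O(n^{-9/10})$. Each tree examines $O(n^{1/20})$ faces, which gives (i).

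A stray is an untested cell formed by an examined face and a seen vertex. There are $O(n^{1/5})$ candidates, and given the exploration they are independently present with probability $c_0/n$. A union bound gives (iii).
\end{proof}

For $R=O(\ln\ln n)$, the first $R$ generations have polylogarithmic mean size. The size restriction then changes $\pi$ only by $o(1)$.

\section{The spectral gap}\label{sec:gap}

\subsection{Below the threshold}

Let $c\le c_*-\varepsilon$ and $c_0=c_*-\varepsilon/2$. We obtain $Y$ from $X\sim Y_d(n,c_0/n)$ by deleting cells independently with probability $1-c/c_0\ge\varepsilon/(2c_*)$. Take $A=B(X)$. Let $G$ be the set of cells of score at most $1$, and let $D=X\setminus G$.

\begin{lemma}[Cells of large score]\label{lem:subshatter}
For a suitable constant $K$, w.h.p.\ $D$ is shattered in $A$.
\end{lemma}
\begin{proof}
Let $s=\lceil(d+1)\ln n\rceil$ and $C_0=(8d+8)c_0$. By Lemma~\ref{lem:count}, the expected number of connected subsets of $X$ with $j$ cells and excess $k$ is at most
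\begin{equation}\label{eq:first}
n^dC_0^j\bigl((j+d)/n\bigr)^k .
\end{equation}
Since $C_0^s=n^{O(1)}$, there is a constant $k_0$ such that w.h.p.\ all connected subsets with at most $s$ cells have excess at most $k_0$. It remains to exclude a connected set $\W\subseteq D$ of exactly $s$ cells and excess at most $k_0$.

Choose $\delta$ with $C_0(8\delta)^{1/12}\le e^{-1}$, and take $K,R$ from Proposition~\ref{prop:tree}(i) for $c_0$. Fix a candidate $\W$ and condition on $\W\subseteq X$. Choose $m=\lceil s/6\rceil$ cells of $\W$ together with one private face of each, and explore from these faces with $V_0=V(\W)$. Suppose that one of the trees is completed, admits a good flow from the chosen cell above its root, and has no examined face in a stray. By Lemmas~\ref{lem:explore}(ii) and~\ref{lem:flow}, that cell belongs to $G$.

Hence $\W\subseteq D$ requires that at least $m/2$ trees are abandoned or lack a good flow, or that there are at least $m/(2d+2)$ strays. By Lemma~\ref{lem:explore}, this has probability at most
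\[
2^m(2\delta)^{m/2}+n^{-m/(4d+4)}\le2(8\delta)^{s/12}.
\]
Multiplying by \eqref{eq:first} and summing over $k$ gives $O(n^de^{-s})=o(1)$.
\end{proof}

\begin{proposition}[Gap below the threshold]\label{prop:below}
If $c\le c_*-\varepsilon$, then w.h.p.\ all positive eigenvalues of $\Lu$ are $\Omega(\ln^{-4}n)$.
\end{proposition}
\begin{proof}
Fix $X$ satisfying Lemma~\ref{lem:subshatter} and \eqref{eq:norm}. Given $x$, take $z$ from Lemma~\ref{lem:repair}. For $i\in G$, the definition of the score applied to $x-z$ gives
\[
x_i^2\le K\|Ax\|^2+\eta\|x-z\|^2=O\bigl(\|Ax\|^2+\|x_G\|^2\ln^{-3}n\bigr).
\]
Apply Lemma~\ref{lem:sample} to the coordinate vectors of $G$, with $\pi=\varepsilon/(2c_*)$, selecting the deleted cells. A vector supported on $Y$ vanishes on all selected cells. So w.h.p.\ every such vector satisfies $\|x_G\|^2=O(\ln n)\|Ax\|^2$. Lemma~\ref{lem:repair}, now applied to $B(Y)$ and $D\cap Y$, gives
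\[
\operatorname{dist}\bigl(x,\ker B(Y)\bigr)^2=O(\ln^4n)\,\|B(Y)x\|^2 .
\]
This bounds the positive singular values of $B(Y)$ from below.
\end{proof}

\subsection{Above the threshold}\label{sec:above}

Now we add cells instead of deleting them. Two new difficulties arise: the kernel contains all exact vectors, and a constant fraction of the faces carry no good flow.

Let $c_0=c_*+\varepsilon/2$, and let $t$ be the smallest solution of \eqref{eq:fixed} for $c_0$. By Lemma~\ref{lem:threshold} we can fix constants with
\[
t<q'<q<\frac1{2d^2},\qquad dc_0q<\theta<1 .
\]
Take $K,R$ from Proposition~\ref{prop:tree}(ii) for $c_0$, with $\delta=(q'-t)/2$.

Independently put each cell in at most one of three classes $Y_0,Y_1,Y_2$, with probabilities $c_0/n$, $c_1/n$, $c_2/n$. Let $Y$ be their union and $c=c_0+c_1+c_2$. We assume
\begin{equation}\label{eq:outlier}
c^dc_2\le\delta_0,
\end{equation}
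where $\delta_0=\delta_0(d,\varepsilon)\le\varepsilon/4$ is a small positive constant. The class $Y_2$ will hold the cells of extreme weight in Section~\ref{sec:solvers}. For the unweighted result it is empty.

Put $A_0=B(Y_0)^\top$ and $A=B(Y_0\cup Y_1)^\top$. Let $G$ be an admissible set of faces for $A_0$, chosen as a function of $Y_0$ and, possibly, of independent random bits. Call a face \emph{anchored} if it is in $G$, or if it lies in a cell of $Y_0\cup Y_1$ whose other faces are all in $G$. Let $F$ be the set of anchored faces that lie in no cell of $Y_2$, and let $D$ be its complement.

A cell anchors at most one face outside $G$, and the value of $x$ on that face is a signed sum of an entry of $Ax$ and $d$ entries of $x_G$. So, when $\Delta=O(\ln n)$,
\begin{equation}\label{eq:anchor}
\|x_F\|^2=O\bigl(\|Ax\|^2+\|x_G\|^2\ln n\bigr).
\end{equation}

An equation of $A_0$ involves exactly the faces of one cell, so strays do not affect Lemma~\ref{lem:flow} here. Let $U$ be a set of faces and $\W$ a set of cells, each of size at most $\ln^2n$. Exploring $Y_0$ from the faces of $U$, Lemma~\ref{lem:explore} gives
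\begin{equation}\label{eq:product}
\P\bigl(\text{all faces of $U$ have score above }1\bigm|\text{classes of the cells of }\W\bigr)\le(q')^{|U|}.
\end{equation}
Let $\mathcal E$ be the event that every ridge lies in at most $qn$ faces of score above $1$. Let $\mathcal T$ be the set of all cells, present or not, whose faces all belong to $G$.

\begin{lemma}[The dense complex spanned by $G$]\label{lem:dense}
The event $\mathcal E$ holds w.h.p. On $\mathcal E$, for every $x$ there is an exact vector $y$ with
\[
\|(x-y)_G\|^2\le\frac2n\sum_{\sigma\in\mathcal T}(b_\sigma^\top x)^2 .
\]
\end{lemma}
\begin{proof}
Let $m=\lfloor\ln^2n\rfloor$, and count the $m$-sets of faces of score above $1$ through a given ridge. By \eqref{eq:product} and Markov's inequality, this ridge violates $\mathcal E$ with probability at most $(q'n/(qn-m))^m$. This is smaller than any power of $n$, so a union bound applies.

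Choose an exact $y$ minimizing the norm of $u=(x-y)_G$. Then $u$, extended by zero, is orthogonal to all exact vectors. By \eqref{eq:complete},
\[
n\|u\|^2=\sum_{\sigma\in\mathcal T}(b_\sigma^\top x)^2+\sum_{\sigma\notin\mathcal T}(b_\sigma^\top u)^2 .
\]
A cell outside $\mathcal T$ has at most $d$ faces in $G$, so its term is at most $d\sum_{e\subset\sigma}u_e^2$. A face of $G$ has $d$ ridges, so on $\mathcal E$ it lies in at most $dqn$ cells outside $\mathcal T$. The last sum is therefore at most $d^2qn\|u\|^2\le n\|u\|^2/2$.
\end{proof}

\begin{lemma}[The remaining faces]\label{lem:supershatter}
For every $c_1\ge0$, under \eqref{eq:outlier}, w.h.p.\ $D$ is shattered in $B(Y)^\top$.
\end{lemma}
\begin{proof}
Put $\beta=\theta/(dc)$ and $\bar p=(c_0+c_1+c_2\beta^{-d-1})/n$. For small $\delta_0$,
\[
dn\bar p\beta\le\bar\theta:=\theta\bigl(1+\delta_0(d/\theta)^{d+1}\bigr)<1 .
\]

\emph{Step 1: a product bound.} We claim that, for $|\W|,|U|\le\ln^2n$,
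\begin{equation}\label{eq:corr}
\P(\mathcal E,\ \W\subseteq Y,\ U\subseteq D)\le\bar p^{\,|\W|}\beta^{|U|}.
\end{equation}
Let $V_0$ be the set of vertices of $\W$ and $U$. Condition on the classes of the cells of $\W$, and discard from $U$ the faces of cells in $\W\cap Y_2$. At most $d+1$ faces are discarded per such cell, which the factor $\beta^{-d-1}$ in $\bar p$ pays for. It suffices to obtain a factor $\beta$ for each remaining face. If these faces lie in $D$, they can be split into a set $U'$ of faces lying in cells of $Y_2\setminus\W$ and a set $U''$ of faces that are not anchored. Fix the split.

By \eqref{eq:product}, $U''$ avoids $G$ with probability at most $q^{|U''|}$. Condition further on $Y_0$ and $G$, and assume $\mathcal E$. The cells outside $\W$ remain independent. Each is in $Y_0\cup Y_1$ with probability at least $c_1/n$, and in $Y_2$ with probability at most $2c_2/n$.

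For $e\in U''$ there are at least $n-|V_0|-dqn\ge n/2$ cells $e\cup\{v\}$ with $v\notin V_0$ and all other faces in $G$. None of them is in $Y_0\cup Y_1$ with probability at most $e^{-c_1/2}$. These cells contain no other face of $U$, so the events are independent of each other and of the event concerning $U'$.

For $U'$, take a union bound over the choice of one covering cell for each face. A cell not contained in $V_0$ covers just one face of $U$, and any cell covers at most $d+1$. The bound obtained is
\[
\bigl(2c_2+|V_0|(2c_2/n)^{1/(d+1)}\bigr)^{|U'|}=\bigl(2c_2+o(1/\ln n)\bigr)^{|U'|}.
\]
Summing over splits gives the factor $qe^{-c_1/2}+2c_2+o(1/\ln n)$ per face. Since $c\ge c_0>2$, we have $ce^{-(c-c_0)/2}\le c_0$. By \eqref{eq:outlier}, $dc$ times this factor is at most $dc_0qe^{\delta_0}+2d\delta_0+o(1)$, which is below $\theta$ for small $\delta_0$. This proves \eqref{eq:corr}.

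\emph{Step 2: size of the components.} Let $m=\lceil(d+1)\ln n\rceil$, and let $s=O(m)$ be chosen below. Suppose that the component of a face $e\in D$ has at least $s$ faces. It then contains a tree rooted at $e$ with exactly $s$ faces. For each of the $s^m$ sequences of $m$ faces of this tree, add the paths from the root to these faces one after another. The $j$-th addition is a path that starts at an existing node and has $\ell_j\ge0$ new faces. If $\ell_j=0$, we take the $j$-th face itself as the starting node. Different sequences of faces give different sequences of paths.

We bound the expected number of such sequences of paths. Put $\ell=\sum_j\ell_j$. Each starting node can be chosen in at most $2\ell+1$ ways. Each new cell has at most $n$ choices, and each new face at most $d$. A path has no more new cells than new faces, and $n\bar p\ge1$. By \eqref{eq:corr}, the expectation on $\mathcal E$ is at most
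\[
\sum_{\ell_1,\dots,\ell_m\ge0}(2\ell+1)^m\bar\theta^{\,\ell}
\le\frac{m!\,e^{\alpha}}{\alpha^m(1-\bar\theta e^{2\alpha})^m}\le(C_1m)^m .
\]
Here $\alpha>0$ is a constant with $\bar\theta e^{2\alpha}<1$, we used $u^m\le m!\,\alpha^{-m}e^{\alpha u}$, and $C_1$ is a constant. Take $s=\lceil3C_1m\rceil$. By Markov's inequality, the probability that $\mathcal E$ holds and the component has at least $s$ faces is at most $3^{-m}$. A union bound over the root shows that w.h.p.\ all components have fewer than $s$ faces.

\emph{Step 3: cycle rank.} Consider such a component. Cells with only one face in $D$ are leaves of its graph and may be ignored. The other cells form a connected set. By Lemma~\ref{lem:count}, it suffices to show that its excess is below a large constant $k$.

Otherwise, add these cells one at a time, each attached along a face of $D$, until the excess equals $k$. Let $\W$ be the resulting set and $j=|\W|$. Every cell that adds a vertex also adds a face of $D$. So $\W$ has at least $j-k$ faces in $D$, and $j\le s+k$. A set of $j-k$ of its faces can be chosen in at most $2^{(d+1)j}$ ways. By Lemma~\ref{lem:count}, \eqref{eq:corr} and $n\bar p\beta<1$, such a set $\W$ exists on $\mathcal E$ with probability at most
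\[
n^d\sum_{j\le s+k}\bigl(2^{d+1}(8d+8)\bigr)^j\Bigl(\frac{j+d}{n\beta}\Bigr)^k .
\]
Since $s$ and $1/\beta$ are $O(\ln n)$, this tends to zero when $k$ is large enough.
\end{proof}

\begin{proposition}[Poincar\'e inequality on $G$]\label{prop:poincare}
Let $c\ge c_*+\varepsilon$ and assume \eqref{eq:outlier}. W.h.p., for every $x$ there is an exact vector $y$ with
\[
\|(x-y)_G\|^2=O(\ln n)\,\|Ax\|^2,\qquad\|(x-y)_F\|^2=O(\ln^2n)\,\|Ax\|^2 .
\]
\end{proposition}
\begin{proof}
First apply Lemma~\ref{lem:supershatter} to $Y_0$ alone, that is, with $c_1=c_2=0$. The corresponding set $D$ is disjoint from $G$. By Lemma~\ref{lem:repair} and \eqref{eq:anchor}, w.h.p.\ every vector $u$ has a correction $z\in\ker A_0$, vanishing on $G$, with
\[
\|u-z\|^2=O(\ln^4n)\bigl(\|A_0u\|^2+\|u_G\|^2\bigr).
\]
Fix $Y_0$ and $G$ for which this and $\mathcal E$ hold. Put $Q(x)=\frac{\varepsilon}{4n}\sum_{\sigma\in\mathcal T}(b_\sigma^\top x)^2$. Given $x$, take $y$ from Lemma~\ref{lem:dense}, take $z$ for $u=x-y$, and let $x'=x-y-z$. Then $A_0x'=A_0x$ and
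\[
\|x'\|^2=O(\ln^4n)\bigl(\|A_0x\|^2+Q(x)\bigr).
\]
For $\sigma\in\mathcal T$ we have $b_\sigma^\top x=b_\sigma^\top x'$, and all faces of $\sigma$ have score at most $2$. Hence
\[
(b_\sigma^\top x)^2\le2(d+1)^2\bigl(K\|A_0x\|^2+\eta\|x'\|^2\bigr)=O\bigl(\|A_0x\|^2+Q(x)\ln^{-2}n\bigr).
\]
Given $Y_0$ and $G$, the cells of $\mathcal T$ belong to $Y_0\cup Y_1$ independently, with probability at least $c_1/n\ge\varepsilon/(4n)$. By Lemma~\ref{lem:sample}, w.h.p.\ $Q(x)=O(\ln n)\|Ax\|^2$ for all $x$. The first claim follows from Lemma~\ref{lem:dense}, and the second from \eqref{eq:anchor} applied to $x-y$.
\end{proof}

\subsection{The main theorem and its limits}

\begin{theorem}[Spectral gap away from the threshold]\label{thm:gap}
Fix $d\ge2$, $\varepsilon\in(0,1)$ and $\Lambda>0$. There is a constant $M$ such that, if $c\le\Lambda\ln n$ and $|c-c_*|\ge\varepsilon$, then w.h.p.\ every positive eigenvalue $\lambda$ of the up-Laplacian of $Y_d(n,c/n)$ satisfies
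\[
\frac1{M\ln^5n}\le\lambda\le M\ln n .
\]
The lower bound also holds for the Hodge Laplacians $L_{d-1}$ and $L_d=B^\top B$.
\end{theorem}
\begin{proof}
The upper bound is \eqref{eq:norm}, and Proposition~\ref{prop:below} covers $c<c_*$. Above the threshold take $c_2=0$, so that $A=B^\top$. Given $x$, take $y\in\ker A$ from Proposition~\ref{prop:poincare}. Lemmas~\ref{lem:supershatter} and~\ref{lem:repair}, applied to $x-y$, give $\operatorname{dist}(x,\ker A)^2=O(\ln^5n)\|Ax\|^2$. This is the lower bound. The last statement follows from \eqref{eq:complete} and from the equality of the positive spectra of $BB^\top$ and $B^\top B$.
\end{proof}

To describe what happens at $c_*$, give the cells independent arrival times, uniform on $[0,n]$. The cells that have arrived by time $c$ form a copy of $Y_d(n,c/n)$.

\begin{proposition}[Small eigenvalues]\label{prop:sharp}\leavevmode
\begin{enumerate}
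\item[(i)] For every constant $c>0$, w.h.p.\ $\lambda_+(\Lu)=O(\ln\ln n/\ln n)$, with a constant depending on $c$ and $d$.
\item[(ii)] There is a random time, converging to $c_*$ in probability, just before which w.h.p.\ $\lambda_+(\Lu)\le n^{-d}\ln n$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Consider a tree consisting of a central cell, $\ell$ further cells on each of its faces, and no other cells. Root it at a face of the central cell. The Poisson tree has this shape with probability $e^{-O(\ell\ln\ell)}$, which is at least $n^{-1/40}$ when $\ell$ is a small multiple of $\ln n/\ln\ln n$. Apply Lemma~\ref{lem:explore} with $R=3$ and $\lfloor n^{1/20}\rfloor$ roots. W.h.p.\ the shape occurs and there are no strays, so it is a component of the incidence graph.

Every outer cell has a private face, so $B$ is injective on this component. Give the central cell the value $1$ and the outer cells the values $\pm1/\ell$, with signs that cancel on the faces of the central cell. This vector $x$ has $\|x\|\ge1$ and $\|Bx\|^2=d(d+1)/\ell$.

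(ii) Take the first time at which $\ker B$ is not spanned by spheres, and let $S$ be the complex at that time. If the kernel of a complex is spanned by spheres with no common cells, the same holds for all its subcomplexes. So Theorem~\ref{thm:known} shows that this time tends to $c_*$. By comparison with the complex at time $c_*+1$, w.h.p.\ $S$ has at most $\ln n$ spheres, no two sharing a cell, and its cores without spheres have $\Omega(n^d)$ cells. Condition on such a set $S$.

One cell raises the nullity by at most one. Hence $\ker B(S)$ is spanned by the spheres and one unit vector $z$ orthogonal to them. The possible last cells are exactly the cells $\sigma$ that lie in no sphere and have $z_\sigma\ne0$. They are equally likely, since the order of the other cells is unrestricted. Subtracting multiples of the spheres from $z$, we obtain a nonzero cycle that vanishes on one cell of each sphere. Its support is a core without spheres, so there are $\Omega(n^d)$ possible last cells. Therefore $\E z_\sigma^2=O(n^{-d})$.

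The restriction of $z$ to $S\setminus\{\sigma\}$ is orthogonal to $\ker B(S\setminus\{\sigma\})$, and its Rayleigh quotient for $B^\top B$ is $(d+1)z_\sigma^2/(1-z_\sigma^2)$. Markov's inequality completes the proof.
\end{proof}

\section{Solvers and a Cholesky-like preconditioner}\label{sec:solvers}

We count exact arithmetic operations and write $\widetilde O$ to hide powers of $\ln n$. The systems have $\binom nd$ unknowns, so $\widetilde O(n^d)$ is nearly linear. The tolerance is $\tau\in(0,1/2)$.

\subsection{Least square problems}

\begin{theorem}[Nearly linear solver]\label{thm:solve}
Under the assumptions of Theorem~\ref{thm:gap}, w.h.p.\ the following hold for all right-hand sides $f$.
\begin{enumerate}
\item[(i)] The vectors $(\Lu)^+f$ and $L_{d-1}^+f$ can be computed to relative Euclidean error $\tau$ in $\widetilde O(n^d\ln(1/\tau))$ operations.
\item[(ii)] If $c\le c_*-\varepsilon$, then for all positive weights $w$, even ones chosen after seeing $Y$, the vector $(\Lu_w)^+f$ can be computed to relative error $\tau$ in $\widetilde O\bigl(n^d\ln(w_{\max}/(\tau w_{\min}))\bigr)$ operations.
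\end{enumerate}
\end{theorem}
\begin{proof}
With $\lambda=M\ln n$, we have $B^+=\lambda^{-1}\sum_{j\ge0}(I-B^\top B/\lambda)^jB^\top$. By Theorem~\ref{thm:gap}, the first $\widetilde O(\ln(1/\tau'))$ terms approximate $B^+$ within $\tau'$ in norm. Each term costs $\widetilde O(n^d)$ to apply, and the truncated sum vanishes on $\ker B^\top$. Now (i) follows from $(\Lu)^+=(B^+)^\top B^+$ and $L_{d-1}^+=(\Lu)^++n^{-2}B_{d-1}^\top B_{d-1}$.

For (ii), let $W=\operatorname{diag}(w)$ and let $\Pi$ be the orthogonal projection onto $(\ker B)^\perp$. Since $B$ maps this space bijectively onto $\im B$,
\[
(\Lu_w)^+=(B^+)^\top(\Pi W\Pi)^+B^+ .
\]
By Theorem~\ref{thm:known} at density $c_*-\varepsilon$ and passage to a subcomplex, $\ker B$ is spanned by spheres with no common cells. They are found by inspecting the pairs of cells that share a face. Thus $\Pi W\Pi$ is block diagonal with known blocks of size at most $d+2$, and its pseudoinverse, of norm at most $1/w_{\min}$, is applied exactly. As $\|\Lu_w\|=O(w_{\max}\ln n)$, it suffices to take $1/\tau'=\widetilde O(w_{\max}/(\tau w_{\min}))$.
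\end{proof}

\subsection{Algorithm: preconditioning unbalanced weights above the threshold}

Above $c_*$ the kernel of $B$ is large, and the weights cannot be factored out in this way. Following the idea of \cite{STG}, we factor exactly a sparse part of the matrix that contains the heavy cells. Our part also contains the very light cells and the faces that are not anchored. On all other faces a multiple of the identity suffices.

Let the weights be positive, independent, identically distributed and independent of $Y$. Their law may depend on $n$. Choose $0<a\le b$ such that
\begin{equation}\label{eq:weights}
c^{d+1}\omega\le\delta_0,\qquad\text{where }\omega=\P\bigl(w(\sigma)\notin[a,b]\bigr).
\end{equation}

\begin{algo}[Cholesky-like preconditioner]\label{algo}
The input is $Y$, $w$ and the parameters $c,a,b,\omega$. The constants $c_0,K$ are those of Section~\ref{sec:above}.
\begin{enumerate}
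\item Put the cells with weight outside $[a,b]$ in $Y_2$. Put each other cell in $Y_0$ with probability $c_0/(c(1-\omega))$, and otherwise in $Y_1$.
\item Estimate the scores for $B(Y_0)^\top$ within a factor $5/4$. Let $G$ consist of the faces with estimate at most $3/2$.
\item Form $F$ and $D$ as in Section~\ref{sec:above}, and put $\gamma=(d+1)\Delta b$.
\item Return a Cholesky factor $C$ of the block diagonal matrix $P=(\Lu_w)_{DD}\oplus\gamma I_F$, in the order described in the proof below.
\end{enumerate}
\end{algo}

\begin{theorem}[Quality of the preconditioner]\label{thm:precond}
Fix $d\ge2$, let $c_*+\varepsilon\le c\le\Lambda\ln n$, and let the weights be independent and identically distributed as above, satisfying \eqref{eq:weights}. W.h.p., Algorithm~\ref{algo} takes $\widetilde O(n^d)$ operations and returns a matrix $C$ that is lower triangular after reordering the faces, has $O(1)$ nonzeros per column, and satisfies
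\[
\im\Lu_w\subseteq\im C,\qquad\kappa_+\bigl(C^+\Lu_w(C^+)^\top\bigr)=O\Bigl(\frac ba\,\ln^3n\Bigr).
\]
\end{theorem}
\begin{proof}
The classes have the distribution of Section~\ref{sec:above} with $c_2=c\omega$, so \eqref{eq:outlier} holds.

\emph{Cost.} For step 2 we use the sketching method of \cite{SS}. Let $H$ be the matrix obtained by stacking $\sqrt KA_0$ and $\sqrt\eta I$. The scores are the squared column norms of $H(H^\top H)^{-1}$. A Johnson--Lindenstrauss sketch with $O(\ln n)$ rows w.h.p.\ preserves all of them within a factor $6/5$. It requires $O(\ln n)$ solves with $H^\top H$ to inverse polynomial accuracy. This matrix has condition number $O(\ln^7n)$, so the cost is $\widetilde O(n^d)$. When the sketch succeeds, $G$ is admissible. On the unlikely event that it fails, replace $G$ in the analysis by the set of faces of score at most $1$. Then Lemma~\ref{lem:supershatter} and Proposition~\ref{prop:poincare} apply.

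The matrix $(\Lu_w)_{DD}$ has one block for each component of the graph of $(B^\top)_D$. Since the cycle rank is bounded, removing $O(1)$ faces turns a component into a forest. Root its trees at faces, eliminate the faces in order of decreasing depth, and put the removed faces last. When a face is eliminated, it is coupled only to faces of its parent cell and to removed faces. So each column of $C$ has $O(1)$ nonzeros. A zero pivot gives a zero column, because $P$ is positive semidefinite.

\emph{Upper bound.} Write $L=\Lu_w$. Every cell with a face in $F$ has weight at most $b$, so $x_F^\top Lx_F\le\gamma\|x_F\|^2$. Thus
\[
x^\top Lx\le2x_D^\top Lx_D+2x_F^\top Lx_F\le2x^\top Px .
\]
In particular $\im L\subseteq\im P=\im C$.

\emph{Lower bound.} Given $x$, take $y$ from Proposition~\ref{prop:poincare} and let $u=x-y$. We have $u^\top Lu=x^\top Lx\ge a\|Ax\|^2$, and so
\[
u^\top Pu=u_D^\top Lu_D+\gamma\|u_F\|^2\le2u^\top Lu+3\gamma\|u_F\|^2=O\Bigl(\frac ba\ln^3n\Bigr)\,x^\top Lx .
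\]
Let $\lambda>0$ be an eigenvalue of $C^+L(C^+)^\top$ with eigenvector $v$. Then $x=(C^+)^\top v$ satisfies $Lx=\lambda Px$ and $x^\top Px=\|v\|^2>0$, so $\lambda\le2$. Since $Ly=0$, we have $y^\top Px=0$, and therefore $x^\top Px\le u^\top Pu$. The last display now gives $1/\lambda=O((b/a)\ln^3n)$.
\end{proof}

For a consistent system $\Lu_wx=f$, preconditioned conjugate gradients therefore reach relative error $\tau$ in the energy seminorm after $O(\sqrt{b/a}\,\ln^{3/2}n\,\ln(1/\tau))$ iterations, each of cost $\widetilde O(n^d)$. No pseudoinverse of $C$ is needed. The residuals lie in $\im P$, so systems with $P$ are solved by substitution, skipping zero pivots, and two solutions differ by an element of $\ker P\subseteq\ker\Lu_w$.

If $c>c_*$ is constant and the weights have a fixed law on $(0,\infty)$, then \eqref{eq:weights} holds with constants $a$ and $b$, without any moment assumption. For the absolute value of a Cauchy variable, $b/a$ is polylogarithmic throughout the range $c=O(\ln n)$. Finally, positive weights on the faces, as used in \cite{STG}, change $\Lu_w$ by a diagonal congruence. Scaling the rows of $C$ accordingly preserves the bound of Theorem~\ref{thm:precond}.

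\end{document}
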